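# Adaptive Cost-Sensitive Online Classification on Separable Streams: Tight Mistake Bounds for Full, Diagonal and Sketched Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ACOG algorithms of Zhao et al. precondition cost-sensitive gradient descent with a covariance matrix, kept in full, as a diagonal, or as an Oja sketch. We determine how well each version can be tuned for streams in the unit ball of $\mathbb R^d$ that are separable with margin $\delta$. For a fixed cost ratio, $d\ge5$ and small $\delta$, the best worst-case number of mistakes is $\Theta\big(\frac d\delta\log(1+\frac1{d\delta})\big)$ for the full version and $\Theta(\delta^{-2})$ for the diagonal version. They need a regularization parameter of order $d\log(1+\frac1{d\delta})$ and $\delta^{-2}$, respectively. Below these orders, a single stream makes all but finitely many predictions wrong for every learning rate. For sketch size at least three, no fixed tuning prevents this failure at any margin below $1/\sqrt2$, even on unit-norm data of rank three. The constant $1/\sqrt2$ is sharp. Hence the sketched algorithm with fixed parameters has no sublinear regret guarantee, a question its authors left open.

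## 1 Introduction

In fraud detection and medical screening, samples arrive one at a time and errors on the rare class are expensive. Cost-sensitive online classification therefore evaluates a learner by a weighted sum of sensitivity and specificity, or by a weighted misclassification cost. The COG algorithms [1] optimize these metrics by gradient descent on modified hinge losses.

Zhao et al. [2] added second-order information and obtained ACOG. To reduce its running time, they also proposed a diagonal version and a version based on Oja's sketch [3], named SACOG. Their experiments generally favor the sketch over the diagonal in accuracy.

However, their analysis does not settle the worst-case behavior of these algorithms. The regret bound for the full version contains the largest distance between an iterate and the comparator, which is not bounded in advance. The diagonal version is not analyzed, and the regret of SACOG is explicitly left open [2, Section 3.1].

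We compare the three versions on streams that are separable with margin $\delta$. On such streams, Novikoff's argument [4] gives COG $O(\delta^{-2})$ mistakes for any fixed learning rate. We allow the learning rate $\eta$ and the regularization parameter $\gamma$ to be tuned with knowledge of $d$ and $\delta$. Write

$$\Gamma=d\log\Big(1+\frac1{d\delta}\Big).$$

Our results are summarized below. The first two rows assume that $\delta$ is small, and their constants depend only on the cost ratio.

| Version | Order of $\gamma$ needed for finitely many mistakes | Mistakes under the best tuning |
|---|---|---|
| Full, $d\ge3$ | $\Gamma$ | $\Theta(\Gamma/\delta)$ |
| Diagonal, $d\ge5$ | $\delta^{-2}$ | $\Theta(\delta^{-2})$ |
| Sketch size $\ge3$, $\delta<1/\sqrt2$ | no value suffices | $\infty$ |

In fixed dimension, the full matrix improves on Novikoff's bound by almost a square root. The diagonal loses this gain and needs exponentially more regularization. The sketch is the least reliable of the three, even when its size exceeds the rank of the data.

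Section 2 gives the setting and treats the full and diagonal versions. Section 3 treats the sketch, and Section 4 concludes. The proofs and the related work are in the appendices.

## 2 Setup and Algorithms

### 2.1 Problem Setting

A stream is a sequence $(x_t,y_t)$ with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{-1,1\}$. Put $z_t=y_tx_t$. The stream has *margin* $\delta$ if some unit vector $u$ satisfies $u\cdot z_t\ge\delta$ for all $t$. The learner predicts ${\rm sign}(\mu_t\cdot x_t)$. None of our results depends on how ties are broken.

Let $T_p,T_n$ count the positive and negative samples in the first $T$ rounds, and let $M_p,M_n$ count the mistakes on them. The two metrics are

$$sum=\alpha_p\frac{T_p-M_p}{T_p}+\alpha_n\frac{T_n-M_n}{T_n},\qquad cost=c_pM_p+c_nM_n .$$

Fix a cost ratio $\rho\ge1$, and set $\rho_{+1}=\rho$ and $\rho_{-1}=1$. The losses of [1], [2] are

$$\ell^{I}=\max(0,\rho_y-y\,\mu\cdot x),\qquad \ell^{II}=\rho_y\max(0,1-y\,\mu\cdot x).$$

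Every result below holds for either loss.

We say that an algorithm is *trapped at margin $\delta$* if there is a finite prefix with the following property. Whatever labels are prescribed for the later rounds, the prefix extends to an infinite stream of margin $\delta$, with those labels, on which every later round is a mistake.

If both labels occur infinitely often on such a stream, then $sum\to0$. Also $cost=c_pT_p+c_nT_n-O(1)$. The comparator $\rho u/\delta$ has zero loss, so the regret is at least $T-O(1)$.

### 2.2 Algorithms

When its loss is positive, ACOG updates its covariance $\Sigma$ and then subtracts $\eta\Sigma$ times the gradient from $\mu$. We use the variables $w=\mu/(\eta\gamma)$ and $G=\gamma\Sigma^{-1}$, which start at $w=0$ and $G=\gamma I$.

Call $w\cdot z_t$ the *score*. A round is *active* if the score is below $b_t$, and *passive* otherwise. An active round first updates $G$ and then sets

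$$w\leftarrow w+\omega_tG^{-1}z_t. \tag{1}$$

For $\ell^I$ we have $b_t=\rho_{y_t}/(\eta\gamma)$ and $\omega_t=1$. For $\ell^{II}$ we have $b_t=1/(\eta\gamma)$ and $\omega_t=\rho_{y_t}$.

The full version uses $G\leftarrow G+zz^\top$. The diagonal update is not written out in [2], so we cover both usual readings. Keeping the diagonal of the update of $\Sigma^{-1}$ gives

$$G_{ii}\leftarrow G_{ii}+z_i^2, \tag{2}$$

and keeping the diagonal of the update of $\Sigma$ gives

$$G_{ii}\leftarrow G_{ii}+\frac{z_i^2}{1+\sum_{l\ne i}z_l^2/G_{ll}}. \tag{3}$$

### 2.3 Theoretical Analysis

In the next two theorems, $c_0,\delta_0>0$ depend only on $\rho$. Our proofs give very small values for them, which we have not optimized.

**Theorem 1.** *Let $d\ge3$ and $0<\delta\le\delta_0$. The full version satisfies the following.*

*(a) If $\gamma\ge8\rho^2\Gamma$ and $\eta\ge4\rho/(\gamma\delta)$, it makes at most $4\gamma/\delta$ mistakes on every stream of margin $\delta$.*

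*(b) If $0<\gamma\le c_0\Gamma$, it is trapped at margin $\delta$ by streams that do not depend on $\eta$.*

*(c) For every $\gamma>0$, some stream of margin $\delta$ forces at least $c_0\Gamma/\delta$ mistakes for all $\eta>0$.*

**Remark.** For small $\delta$, part (b) covers the default $\gamma=1$ of [2]. The regret is then linear even if $\eta$ is chosen in hindsight. To compare this with [2, Theorem 1], note that its learning rate must satisfy, up to a factor $\rho$,

$$\eta=D_\mu\sqrt{\frac{{\rm Tr}(\Sigma_{T+1}^{-1})}{\gamma\log|\Sigma_{T+1}^{-1}|}},\qquad D_\mu=\max_t\|\mu_t-\mu\|.$$

On our streams, $D_\mu\ge\|\mu_2-\mu_1\|/2$, which is a fixed positive multiple of $\eta$. The square root is independent of $\eta$ and tends to infinity. So the equation has no positive solution for large $T$.

**Theorem 2.** *Let $d\ge5$ and $0<\delta\le\delta_0$. The diagonal version, with rule (2) or (3), satisfies the following.*

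*(a) If $\gamma\ge4\rho^2/\delta^2$ and $\eta\ge2$, it makes at most $4\rho^2/\delta^2$ updates, and hence at most that many mistakes, on every stream of margin $\delta$.*

*(b) If $0<\gamma\le c_0/\delta^2$, it is trapped at margin $\delta$ by streams that do not depend on $\eta$.*

*(c) For every $\gamma>0$, some stream of margin $\delta$ forces at least $c_0/\delta^2$ mistakes for all $\eta>0$.*

**Remark.** Under the tuning in (a), there are at most $\gamma$ updates, so $I/2\preceq\Sigma\preceq I$ throughout. The covariance then hardly adapts.

The gap between the two theorems has a simple cause. Samples $\pm(e_1-e_2)$ make the diagonal version confident about the direction $e_1+e_2$, although they carry no information about it. A wrong weight in that direction can thus be frozen without being corrected.

## 3 The Algorithm with Sketching

### 3.1 Sketched Algorithm

SACOG [2, Algorithms 2 and 3] keeps $m$ orthonormal rows $v_1,\dots,v_m$, initialized arbitrarily. In our variables it also keeps numbers $a_1,\dots,a_m$, initialized to $\gamma$. In every round $t$, active or passive, it sets

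$$a_i\leftarrow a_i+(v_i\cdot z_t)^2,\qquad v_i\leftarrow v_i+\frac{v_i\cdot z_t}{\gamma t}\,z_t .$$

It then orthonormalizes the rows by Gram–Schmidt, as in [2, Algorithm 6]. The matrix $G$ has eigenvalue $a_i$ on the new $v_i$ and eigenvalue $\gamma$ on the orthogonal complement. If the round is active, (1) is applied. In the notation of [2], $a_i=\gamma(1+t\Lambda_{ii})$.

### 3.2 Theoretical Analysis

**Theorem 3.** *Fix $\eta,\gamma>0$, a sketch size $3\le m\le d$, and the initial rows.*

*(a) If $0<\delta<\sqrt{(2+\eta)/(2+2\eta)}$, then SACOG is trapped at margin $\delta$ by unit vectors in a three-dimensional subspace. In particular, this holds for every $\delta<1/\sqrt2$.*

*(b) If $\eta(2\delta^2-1-1/\gamma)\ge\rho$, then SACOG makes at most one mistake on every stream of margin $\delta$. Such a tuning exists for every $\delta>1/\sqrt2$.*

**Remark.** The streams in (a) have rank at most $m$, so their covariance could be stored exactly in a sketch of this size. Their prefix uses the fact that passive rounds change the sketch. Their infinite part uses the fact that each $a_i$ stays attached to its row as the row turns. The streams depend on $\eta$, $\gamma$ and the initial rows. The theorem does not address parameters that depend on a known horizon.

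## 4 Conclusion

On separable streams with small margin, the three versions of ACOG behave very differently. With the best tuning, the full matrix makes $\Theta(\Gamma/\delta)$ mistakes in the worst case and the diagonal makes $\Theta(\delta^{-2})$. The Oja sketch can be made to err forever.

Two questions remain: (i) the threshold for a modified SACOG that updates its sketch only in active rounds; (ii) whether the lower bounds of Theorems 1 and 2, which use some short samples, persist for unit-norm data.

## Appendix A: Proofs of Theorems

We specify a stream through the vectors $z_t$, which we also call samples, and set $x_t=y_tz_t$. All prefixes have negative labels, so they have $\omega_t=1$ and $b_t=b:=1/(\eta\gamma)$. If no score is positive, every round is active and the trajectory of $(w,G)$ does not depend on $\eta$. This will be the case in all constructions for Theorems 1 and 2.

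### A.1 Constructions for Theorems 1 and 2

Here $c,C>0$ denote constants that depend only on $\rho$.

For the full version, let $f_i=e_i$ and $H_i={\rm span}(e_i)$ for $i=1,2$. For the diagonal version, let

$$H_i={\rm span}(e_{2i-1},e_{2i}),\qquad f_i=\frac{e_{2i-1}+e_{2i}}{\sqrt2},\qquad g_i=\frac{e_{2i-1}-e_{2i}}{\sqrt2}.$$

Put $H=H_1\oplus H_2$, and call the other coordinates *spare*. Let $G_H$ be the inverse of the $H$-block of $G^{-1}$, which is a Schur complement of $G$. For samples in $H$, the matrix $G_H$ obeys the same update rule as $G$, and the $H$-part of $w$ moves by $\omega_tG_H^{-1}z_t$.

Let $a_i=f_i^\top G_Hf_i$. Let $\bar G$ act as $a_i$ on $H_i$, and put $E=G_H-\bar G$. Fix $\lambda=1000$ and $\zeta=10^{-13}$. If $a_1,a_2\ge s/(20\lambda)$ and $\|E\|\le2\zeta s$, then

$$\|G_H^{-1}\|\le\frac{40\lambda}{s},\qquad \|G_H^{-1}-\bar G^{-1}\|\le\frac{800\lambda^2\|E\|}{s^2}\le\frac1{2\lambda s}. \tag{4}$$

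Call a state *ready with amplitude $R$* if, for some $s\ge\max(1,1/R)$,

$$w\cdot f_1\le-R,\quad w\cdot f_2\le4R,\quad \frac s{20\lambda}\le a_1\le s,\quad \frac s{10}\le a_2\le s,\quad \|E\|\le\zeta s. \tag{5}$$

For the diagonal version, a ready state must also have $E=0$.

**Lemma 1.** *There is a constant $R_0\ge2$ with the following property. Suppose the state is ready with amplitude $R$, where $R\ge R_0$ for the full version and $R>0$ for the diagonal version. For any later labels, there is an infinite sequence of samples in the unit ball of $H$ with negative scores and $(f_1+f_2)\cdot z\ge c\min(R,1/R)$.*

**Proof.** Put $\tau=c'\min(R,1)$ and $\epsilon=c'/(1+R)$ for a small constant $c'$. We describe a phase that restores (5) with the indices exchanged and $s$ replaced by $2\lambda s$. Repeating the phase proves the lemma.

*Loading.* Until $a_1\ge\lambda s$, present $f_1$ to the full version. To the diagonal version, present $(\sigma g_1+\tau f_1)/\sqrt2$, choosing $\sigma=\pm1$ so that $\sigma\,w\cdot g_1\le0$. Each round raises $a_1$ by an amount in $[c,1]$, so there are at most $Cs$ rounds.

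For the full version, loading leaves $E$ unchanged. By (4), it moves each $w\cdot f_i$ by at most $C$ in total. Choose $R_0\ge4C$.

For the diagonal version, we first bound $E$ over the whole construction. Let $A,A'$ be the two diagonal entries belonging to one $H_i$. Suppose a sample has the same squared entry $\chi$ in both coordinates. Rule (2) leaves $A-A'$ unchanged. Rule (3) multiplies it by

$$1-\frac{\chi^2}{(QA+\chi)(QA'+\chi)}\in(0,1],$$

where $Q=1+\sum_l z_l^2/G_{ll}$ and the sum is over the other coordinates. Thus samples in ${\rm span}(f_1,f_2)$ never increase $|A-A'|$.

A loading sample has squared entries within $\tau$ of $1/4$. Since $A,A'\ge1/(20\lambda)$, it increases $|A-A'|$ by at most $C\tau$. The scales grow geometrically, so there are at most $Cs$ loading rounds up to the end of the present phase. Hence $\|E\|\le C\tau s\le\zeta s$.

By (4), each diagonal loading round therefore moves $w\cdot f_i$ by at most $C\tau/s$. The total is at most $C\tau\le R/4$.

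In both versions $w\cdot f_1\le-3R/4$ throughout loading, so all its scores are negative.

*Transfer.* Put $X=-w\cdot f_1$ and $Y=-w\cdot f_2$. At this point $X\ge3R/4$ and $Y\ge-17R/4$. While $Y<R$, present $\epsilon(f_1-f_2/4)$.

During the first $61Rs/\epsilon$ such rounds, the trace of $G_H$ grows by at most $122\epsilon Rs\le\zeta s$. So (4) applies, with $a_1\ge\lambda s$ and $a_2\le2s$. Each active round then satisfies

$$|\Delta X|\le\frac{2\omega_t\epsilon}{\lambda s},\qquad \frac{\omega_t\epsilon}{10s}\le\Delta Y\le\frac{C\epsilon}s\le\frac R4 .$$

Thus $Y$ rises by at most $6R$ in total, and $X$ falls by at most $6R/50$. In particular $X\ge R/2$, so by induction every score $\epsilon(Y/4-X)$ is negative. The lower bound on $\Delta Y$ shows that the transfer ends within the stated number of rounds.

At the end we have $w\cdot f_2\le-R$, $w\cdot f_1<0$, $a_1\in[\lambda s,2\lambda s]$, $a_2\in[s/10,2s]$ and $\|E\|\le2\zeta s$. These give (5) for the next phase. The products of the samples with $f_1+f_2$ are $1$, $\tau/\sqrt2$ and $3\epsilon/4$. ∎

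We next show how to reach a ready state from $w=0$. Put $K=5/\zeta$ and $f=(-3f_1+4f_2)/5$.

**Lemma 2.** *Let $\gamma\ge1$ and $R\ge1/\gamma$, and suppose $k\ge1$ spare coordinates are available. Some finite sequence with nonpositive scores leads to a ready state with amplitude $R$. Its margin is at least*

$$\frac1{120K\gamma R}\exp\Big(-\frac{2K\gamma R^2}{k}\Big). \tag{6}$$

*The separator is $u/\|u\|$, where $\|u\|\le2$ and the $H$-part of $u$ is $f_1+f_2$.*

**Proof.** Put $\epsilon_j=1/(KR(\gamma+j))\le1/K$. Let $J\ge1$ be the least integer such that

$$\gamma+J+1\ge(\gamma+1)e^{2K\gamma R^2/k}.$$

Take the spare basis vectors $g$ in turn. For each, present $-hg$, with $h\in[0,1]$ chosen below, followed by the pairs

$$g/2+\epsilon_jf,\qquad -g/2+\epsilon_jf\qquad(j=1,\dots,J).$$

Let $S$ be the sum of the coefficients of $f$ presented so far. Stop after the first pair with $S\ge4\gamma R$. The choice of $J$ ensures that this happens. Then $S\le5\gamma R$, and the squares of these coefficients sum to at most $S/(K\gamma R)\le\zeta$.

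*The steps.* We first compute as if all rounds were active. Let $p_j=g^\top Gg$ before pair $j$, so $p_1=\gamma+h^2$ and $1\le p_j\le\gamma+j$.

In the full version, the cross terms of each pair cancel. Between pairs, $f$ and the spare basis vectors are therefore eigenvectors of $G$. With $q=f^\top Gf\in[\gamma,\gamma+\zeta]$, the two steps of pair $j$ are

$$\frac{g/(2p_j)+\epsilon_jf/q}{1+1/(4p_j)+\epsilon_j^2/q}\qquad\text{and}\qquad-\frac g{2p_{j+1}}+\frac{\epsilon_jf}{q+2\epsilon_j^2}.$$

Here $p_j\epsilon_j^2/q\le K^{-2}$. For the diagonal version, the steps are read off from (2) or (3). In all cases:

- The two steps change $w\cdot g$ by $1/(2(p_j+\chi_j))$ and $-1/(2p_{j+1})$, where $\chi_j\in[0.24,0.26]$ and $p_{j+1}-p_j\in[0.48,0.5]$.
- Each step changes each coordinate of $w$ in $H$ by the same coordinate of $\epsilon_jf/\gamma$, times a factor in $[1/2,1]$.

The second fact gives $w\cdot f\le5R$ throughout. At the end it gives $w\cdot f_1\le-R$ and $w\cdot f_2\le4R$. Also $\gamma I\preceq G_H\preceq(\gamma+\zeta)I$, and $E=0$ in the diagonal version by symmetry. So the final state is ready, with $s=2\gamma$.

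*The scores.* Let $\nu_j$ be the net change of $w\cdot g$ in pair $j$. By the first fact,

$$\frac{\nu_j}{\frac14(1/p_j-1/p_{j+1})}=2\Big(1-\frac{\chi_j}{p_{j+1}-p_j}\Big)\frac{p_j}{p_j+\chi_j}\in[0.7,1.05].$$

If $J'$ pairs are used for this $g$, define

$$r_j=\frac1{4p_{J'+1}}+\sum_{i=j}^{J'}\nu_i .$$

Telescoping gives $p_jr_j\in[1/6,0.27]$. The number $J'$ does not depend on $h$, and $p_1r_1$ is continuous in $h$. So we can choose $h\in[1/6,0.27]$ with $h=p_1r_1$.

The sample $-hg$ has score zero and sets $w\cdot g=-r_1$. Hence $w\cdot g=-r_j\le-1/(6p_j)$ before pair $j$. Between the two samples of that pair,

$$w\cdot g\ge\frac1{2.52p_j}-\frac{0.27}{p_j}\ge\frac1{8p_j}.$$

Both scores of the pair are thus at most $-1/(16p_j)+5R\epsilon_j<0$. So all rounds are indeed active.

*The margin.* Let $u=f_1+f_2-(\epsilon_J/5)\sum g$, summing over the spare vectors used. Their number times $\epsilon_J^2$ is at most $\zeta$, so $\|u\|\le2$. Every sample has $u\cdot z\ge\epsilon_J/30$. The minimality of $J$ gives $\gamma+J\le2\gamma e^{2K\gamma R^2/k}$, and (6) follows. ∎

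**Lemma 3.** *Suppose there is a spare coordinate. For every $0<\gamma<1$, both versions are trapped at a margin $c>0$ independent of $\gamma$, by streams with nonpositive scores.*

**Proof.** Put $r=1/(50R_0)$. For $\gamma=1$, Lemmas 1 and 2 with $R=R_0$ give a trap of constant margin. Multiplying its samples by $\sqrt\gamma$ gives the same scores under parameter $\gamma$. This handles $r^2\le\gamma<1$.

For $\gamma<r^2$, let $g$ be a spare basis vector. Present each standard basis vector of $H$ once, and then $-rg$. All these scores are zero. Now $G$ equals $1+\gamma$ on $H$ and is at least $r^2$ on $g$. Moreover $w\cdot g\le-25R_0$.

Next present $g/2+\epsilon f$ once, followed by $\lceil4R_0/\epsilon\rceil$ copies of $\epsilon(g+f)$. The following statements hold up to errors $O(\epsilon)$ that are uniform in $\gamma$.

The first sample adds $1/4$ to $g^\top Gg$ and raises $w\cdot g$ by at most $2$. The copies leave $G$ unchanged, raise $w\cdot g$ by at most $16R_0$, and add $4R_0f/(1+\gamma)$ to the $H$-part of $w$. Hence $w\cdot g\le2-9R_0$ and $w\cdot f\le4R_0+1$ throughout. At the end,

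$$w\cdot f_1\le\frac{\sqrt2-2.4R_0}{1+\gamma}<-R_0,\qquad w\cdot f_2\le\sqrt2+3.2R_0<4R_0 .$$

For a small constant $\epsilon$, these scores are therefore negative, and the final state is ready with $R=R_0$ and $s=2$. The vector $f_1+f_2-\epsilon g/10$ separates the prefix with constant margin. Now apply Lemma 1. ∎

We will also use one other continuation of Lemma 2. Present $2\delta f_1$ repeatedly with negative labels, where $\delta\le1/2$. These samples have margin at least $\delta$, and each raises $w\cdot f_1$ by at most $2\delta/\gamma$. So

$$\text{the number of mistakes is at least }\ \gamma R/(2\delta). \tag{7}$$

### A.2 Proof of Theorem 1

**Proof.** (a) Let $u$ be a unit separator. For $\kappa>0$, put $\tilde w=\kappa u-w$ and $\Phi=\tilde w^\top G\tilde w$. An active round that changes $G$ to $G'$ gives

$$\Phi'=\Phi+\tilde w^\top(G'-G)\tilde w-2\omega_tr+\omega_t^2z^\top G'^{-1}z,\qquad r:=\tilde w\cdot z\ge\kappa\delta-\frac{\rho}{\eta\gamma}. \tag{8}$$

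Take $\kappa=1/2$, so that $\Phi_0=\gamma/4$ and $r\ge\delta/4$. While $\Phi\le\gamma$, we have $r\le\|\tilde w\|\le1$. The two middle terms of (8) then sum to $r^2-2\omega_tr\le-\delta/4$.

By the matrix determinant lemma, $z^\top G'^{-1}z=1-|G|/|G'|\le\log(|G'|/|G|)$. Suppose $n\le6\gamma/\delta$. Induction on the number $n$ of active rounds gives

$$\Phi_n\le\frac\gamma4-\frac{n\delta}4+\rho^2d\log\Big(1+\frac n{\gamma d}\Big)\le\frac\gamma4-\frac{n\delta}4+6\rho^2\Gamma\le\gamma-\frac{n\delta}4 .$$

Since $\gamma>1$, the interval $(4\gamma/\delta,6\gamma/\delta]$ contains an integer. At that integer the bound would be negative. So there are at most $4\gamma/\delta$ active rounds, and every mistake occurs in one of them.

(b), (c) Lemma 3 handles $\gamma<1$. Let $c_1=1/(120KR_0)$ and $k=d-2\ge d/3$. We claim that (6) is at least $\delta$ whenever $R\le R_0$ and $\gamma R\le c_1\Gamma$. Indeed, with $x=1/(d\delta)$,

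$$120K\gamma R\,\delta\,e^{2K\gamma R^2/k}\le\frac{\log(1+x)}x\sqrt{1+x}\le1 .$$

Since $\Gamma\ge\log(1+1/\delta)$, we can choose $\delta_0$ so that $c_1\Gamma\ge R_0$. We also take $\delta_0$ below the constant margins supplied by Lemma 3 and by Lemma 1 at $R=R_0$.

If $1\le\gamma\le c_1\Gamma/R_0$, Lemmas 2 and 1 with $R=R_0$ give a trap. For larger $\gamma$, apply Lemma 2 with $R=c_1\Gamma/\gamma$. Then (7) gives at least $c_1\Gamma/(2\delta)$ mistakes. ∎

### A.3 Proof of Theorem 2

**Proof.** (a) Use (8) with $\kappa=2\rho^2/(\gamma\delta)$. Then $\Phi_0=4\rho^4/(\gamma\delta^2)\le\rho^2$ and $2r\ge3\rho^2/\gamma$. Both diagonal rules have $0\preceq G'-G\preceq I$. While $\Phi\le\rho^2$, it follows that

$$\Phi'\le\Phi+\frac\Phi\gamma-\frac{3\rho^2}\gamma+\frac{\rho^2}\gamma\le\Phi-\frac{\rho^2}\gamma .$$

So there are at most $\gamma\Phi_0/\rho^2=4\rho^2/\delta^2$ active rounds.

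(b), (c) Lemma 3 handles $\gamma<1$. Take $k=1$, a small constant $c_2$, and $\delta_0\le c_2$. The margin (6) is at least $\delta$ whenever $\gamma R^2\le1$ and $\gamma R\le c_2/\delta$.

If $1\le\gamma\le c_2^2/\delta^2$, apply Lemmas 2 and 1 with $R=\gamma^{-1/2}$. The samples of Lemma 1 have margin at least $cR/2\ge c\delta/(2c_2)\ge\delta$, so this is a trap.

For larger $\gamma$, apply Lemma 2 with $R=c_2/(\gamma\delta)$. Then (7) gives at least $c_2/(2\delta^2)$ mistakes. ∎

### A.4 Proof of Theorem 3

We return to the notation of Section 3. Fix $0<\beta\le0.1$. For $j>1$ and $|\xi|\le\beta$, a round with *offset $\xi$ in the plane $(v_1,v_j)$* presents

$$z=\cos\xi\,v_1+\sin\xi\,v_j .$$

This adds $\cos^2\xi$ to $a_1$ and $\sin^2\xi$ to $a_j$. It leaves the other rows unchanged and rotates $(v_1,v_j)$ by an angle $\theta$ satisfying

$$\tan\theta=\frac{\sin\xi\cos\xi}{\gamma t+\cos^2\xi}. \tag{9}$$

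So $\theta$ has the sign of $\xi$ and $|\theta|\le|\xi|$. Also $|\theta|$ lies between two positive multiples of $|\xi|/t$ that depend only on $\gamma$. If the round is active, then in terms of the updated sketch,

$$\Delta w=\omega_t\Big(\frac{\cos(\xi-\theta)}{a_1}\,v_1+\frac{\sin(\xi-\theta)}{a_j}\,v_j\Big). \tag{10}$$

The next lemma turns the rows slowly in one direction and quickly back. The net effect moves $w$ away from the samples.

**Lemma 4.** *For $0<\kappa\le1/2$, there are $B$ and $t_0$, depending only on $\beta,\kappa,\gamma,\rho$, with the following property. Suppose that $a_1,a_3\ge\kappa t$ after some round $t\ge t_0$. Let $\mathcal A$ be the set of unit vectors in ${\rm span}(v_1,v_3)$ within angle $3\beta$ of $v_1$, and suppose $w\cdot z\le-B$ on $\mathcal A$. Then, for any later labels, some infinite sequence in $\mathcal A$ has only negative scores.*

**Proof.** Let $\bar v_1,\bar v_3$ be the present rows, and write the later first row as $\cos\phi\,\bar v_1+\sin\phi\,\bar v_3$. We will choose $0<\xi\le\min(\beta,\sqrt\kappa)$ small, and then $t_0\ge\max(\gamma,2/\gamma)$ large. In this proof, $c$ and $C$ may depend on $\beta,\kappa,\gamma,\rho$, but not on $\xi$ or $t$.

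A *cycle with sign $\sigma=\pm1$* has two parts. The outward part uses offset $\sigma\xi$ until $\sigma\phi\ge\beta$. The return uses offset $-\sigma\beta$ until $\sigma\phi\le0$. Every sample lies in $\mathcal A$, and every cycle begins with $|\phi|\le C/t_0$. The bounds $a_1\ge\kappa t$ and $a_3\ge t\sin^2\xi$ are preserved.

We first compute the displacement $\Delta$ of $w$ over one cycle as if all rounds were active. By (9), the sum of $1/t$ is at most $C/\xi$ over the outward part and at most $C$ over the return. It is at least $c/\xi$ over each half of the outward part, split at $\sigma\phi=\beta/2$.

The $v_1$-terms of (10) therefore have total length at most $C/\xi$. On the return, $a_3$ grows by $\sin^2\beta$ per round, while $t$ grows by a bounded factor overall. So the $v_3$-terms of the return have total length at most

$$\frac{\rho}{\sin\beta}\log\frac{a_3^{\rm end}}{a_3^{\rm start}}\le C\log(1/\xi).$$

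The $v_3$-terms of the outward part have the form

$$m_t\big(-\sin(\sigma\phi)\,\bar v_1+\sigma\cos\phi\,\bar v_3\big),\qquad 0<m_t\le\frac C{\xi t}.$$

Their total length is at most $C/\xi^2$.

Let the cycle begin at time $t_s$. In the second half of its outward part, $t\ge t_se^{c/\xi}\ge t_s/\xi^2$. Hence $a_3\le\gamma+t_s+\xi^2t\le3\xi^2t$ there. Since $|\theta|\le\xi/2$, this gives $m_t\ge c/(\xi t)$. So the $m_t$ in that half sum to at least $c/\xi^2$.

We have $\sigma\phi\ge\beta/2$ in that half and $\sigma\phi\ge-C/t_0$ before it. Consequently,

$$\Delta\cdot\bar v_1\le-\frac c{\xi^2}+\frac C{\xi^2t_0}+\frac C\xi,\qquad \sigma\,\Delta\cdot\bar v_3\ge\frac c{\xi^2}-\frac C\xi .$$

Choose $\xi$ and $t_0$ so that the first bound is negative and the second is positive. The path of $w$ in each cycle has length at most $L=C/\xi^2$.

Choose each sign $\sigma$ opposite to the accumulated displacement along $\bar v_3$, arbitrarily if it is zero. Between cycles, that displacement then stays in $[-L,L]$, and the accumulated displacement along $\bar v_1$ is nonpositive. At all times, therefore, $w\cdot z\le-B+2L$ on $\mathcal A$. With $B=3L$, every score is negative and all rounds are indeed active. ∎

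**Proof of Theorem 3.** (a) Define $\psi\in(0,\pi/4)$ by $\cos2\psi=1/(1+\eta)$. The hypothesis says that $\delta<\cos\psi$. Choose $\beta$ so that $\cos(\psi+8\beta)\ge\delta$.

Let $e_1,e_2,e_3$ be the first three rows, and put $e'=\cos2\psi\,e_1+\sin2\psi\,e_2$. Every sample will be a unit vector in the span of these rows, within angle $8\beta$ of $e_1$ or $e'$. The bisector of $e_1$ and $e'$ then gives margin $\delta$. We reach the hypothesis of Lemma 4 in four steps.

*Step 1: obtain a passive direction.* Present $e_1$ until $w\cdot e_1\ge b$. The rows do not move. The steps are $e_1/(\gamma+t)$, so this stage ends, and it ends with $w\cdot e_1<b+1/\gamma=b(1+\eta)$.

If $w\cdot e_1=b$ exactly, add one round with a very small nonzero offset in the plane $(v_1,v_2)$. This round is active. As its offset tends to zero, the new $w$ tends to $(b+1/a_1)e_1$ and the rotation tends to zero. Rename the rotated rows $e_1,e_2$, and redefine $e'$ accordingly.

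In either case, the resulting weight $\bar w$ satisfies

$$\bar w\cdot e_1>b>\bar w\cdot e',\qquad \bar w\cdot e_3=0 .$$

*Step 2: make $a_1$ and $a_2$ large.* Fix $0<\xi_1\le\beta/2$ such that $\bar w\cdot z>b$ for all unit vectors $z$ within angle $2\xi_1$ of $e_1$. Play $N$ rounds with offset $\pm\xi_1$ in the plane $(v_1,v_2)$. Always turn $v_1$ toward $e_1$, using either sign when they coincide.

By (9), the angle between $v_1$ and $e_1$ stays at most $\xi_1$, so these rounds are passive. The rotations tend to zero and their sizes have a divergent sum. Hence, as $N\to\infty$, the first three rows tend to $e_1,e_2,e_3$. Meanwhile $a_1,a_2\to\infty$ and $a_3=\gamma$.

*Step 3: build a large weight along $e_3$.* Given $W>0$, choose $0<\xi_2<\beta$ such that

$$\cos\xi_2\,(\bar w\cdot e')+W\sin\xi_2<b .$$

Let $n$ be the least integer for which

$$W':=\sum_{j=1}^n\frac{\sin\xi_2}{\gamma+j\sin^2\xi_2}\ge W .$$

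Present $\cos\xi_2\,e'+\sin\xi_2\,e_3$ for $n$ rounds.

Keep $W$ and $n$ fixed, and let $N\to\infty$. The rows move by $o(1)$ during these rounds, and the $j$th step tends to $e_3\sin\xi_2/(\gamma+j\sin^2\xi_2)$. So all $n$ rounds are active for large $N$, and afterwards $w=\bar w+W'e_3+o(1)$.

*Step 4: turn against that weight.* Work in the plane $(v_1,v_3)$, measuring angles from the present $v_1$. Use offset $\xi_1$ until $v_1$ reaches angle $\xi_1/2$. These samples have angles in $[\xi_1,3\xi_1/2]$. For large $N$ they are passive, by the choice of $\xi_1$ and because $W'>0$.

By (9), this takes between $cN$ and $CN$ rounds. Afterwards $a_1,a_3\ge\kappa t$ for some $0<\kappa\le\sin^2\beta$ that does not depend on $W$ or on large $N$.

Now use offset $-\beta$ until $v_1$ reaches angle $-4\beta$. This preserves $a_1,a_3\ge\kappa t$. The sum of $1/t$ over these rounds is bounded. By (10), they move $w$ by at most a constant independent of $W$ and $N$.

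The arc $\mathcal A$ of Lemma 4 now has angles in $[-7\beta-o(1),-\beta]$. On this arc,

$$w\cdot z\le C-W\sin\beta+o(1),$$

where $C$ is independent of $W$ and $N$. Take $B,t_0$ from Lemma 4. Choose $W$ with $W\sin\beta>B+C$, and then choose $N\ge t_0$ large enough. Lemma 4 completes the trap.

(b) The first round is active and gives $\mu=\eta\omega_1\Sigma z_1$, where $\|I-\Sigma\|\le1/\gamma$. Any two vectors of the unit ball with margin $\delta$ have inner product at least $2\delta^2-1$. So every later sample satisfies

$$\mu\cdot z\ge\eta\,(2\delta^2-1-1/\gamma)\ge\rho .$$

All later rounds are passive and correctly classified. ∎

## Appendix B: Related Work

### B.1 Cost-Sensitive Classification

The losses and metrics used here come from Wang, Zhao and Hoi [1]. The three algorithms are those of Zhao et al. [2], which is the closest earlier work. We know of no published lower bound for them on separable streams.

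### B.2 Online Learning

ACOG is related to the second-order Perceptron [5] and AROW [6], but its step has the form of the online Newton step [7] without projection. Our upper bounds adapt the potential and log-determinant argument of [7] and the margin argument of [4]. Lemma 2 develops the familiar observation that samples nearly orthogonal to a Perceptron's weight increase its norm. Our lower bounds concern the algorithms of [2]. Cutting-plane learners achieve logarithmic dependence on $1/\delta$ in fixed dimension [8].

Orabona and Pál [9] showed that unprojected mirror descent with a scalar step size can have regret of order $T^{3/2}$ on linear losses. Our losses, by contrast, vanish at a common comparator. The counterexample of Reddi et al. [10] for Adam uses step sizes that increase again, whereas the full and diagonal covariances here only decrease. For unconstrained AdaGrad on a fixed function, Liu et al. [11] proved rates under smoothness. Besançon and Le [12] gave a divergent example under generalized smoothness.

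Variable-metric convergence theory usually assumes that the changes of metric are summable [13]. That switching between stable dynamics can cause instability is classical [14], and Lemma 1 uses this idea. Here the changes of metric must be produced by the algorithm's own mistakes on a stream of prescribed margin.

### B.3 Sketching Method

Luo et al. [3] introduced the Oja sketch for second-order online learning, building on Oja's rule [15]. They proved a regret bound for a Frequent Directions sketch, but not for the Oja sketch. Recent work [16] shows that Oja's rule with a fixed step size can have linear regret in online PCA. Theorem 3 concerns the step size $1/t$ used in [2], and the classifier that the sketch preconditions.
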